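# Genericity in Every Codimension for the Chebyshev Hyperplane Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem (CHOP) of fitting a hyperplane to $m$ points that affinely span $\mathbb R^n$, $n\ge2$, so that the largest Euclidean distance is least. Still and Streng proved that generically the vertices of the associated concave program are non-degenerate and have different values. We extend this to every codimension. Outside a set of codimension $k+1$, each vertex has at most $n+1+k$ active points and each value is taken by at most $e^{27\sqrt k}$ vertices. For bounds independent of $n$ and $m$, the order $\sqrt k$ is optimal. For global minimizers we also prove a quantitative version. Let points in the unit ball be perturbed by independent Gaussian noise of standard deviation $\sigma\le1$. Then the probability of coming within $\varepsilon$ of an instance whose global minimizers violate these bounds is at most $(m/\sigma)^{C_k}\varepsilon^{k+1}$, where $C_k$ depends only on $k$. The case $k=0$ gives, with high probability, stability and global strong uniqueness with inverse polynomial constants.

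**Mathematics Subject Classifications (2020).** 90C26, 90C31, 41A50.

**Key words:** Chebyshev approximation, genericity, smoothed analysis, strong uniqueness.

## 1. Introduction

Throughout, $n\ge2$ and $m\ge n+1$. Points $y^1,\dots,y^m\in\mathbb R^n$ are stored as the rows of a matrix $Y$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The best hyperplane with unit normal $u$ has maximal distance
$$F_Y(u)=\tfrac12\big(\max_j u^Ty^j-\min_j u^Ty^j\big)$$
from the points. Our problem is therefore
$$\text{(CHOP)}\qquad \min_{\|u\|=1}F_Y(u).$$
Let $A$ be the matrix with rows $a^j=((y^j)^T,-1)$. As in [13] we use the condition

**C1:** *The points affinely span $\mathbb R^n$.*

Under (C1), the substitution $u=c/\|c\|$ makes (CHOP) equivalent to
$$\text{(P)}\qquad \min\,-\|c\|^2\quad\text{over}\quad Z_P=\{z=(c,\alpha)\mid \|Az\|_\infty\le1\}.$$
By a *vertex* we mean a vertex of $Z_P$ with $c\neq0$. The two vertices $\pm z$ are counted once. The point $y^j$ is *active* at $z$ if $|a^jz|=1$.

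Still and Streng [13, Theorem 3] showed that, outside a closed null set of instances, all vertices have exactly $n+1$ active points and pairwise different values. This leaves open which degeneracies occur in families of instances, and how far a typical instance is from a degenerate one. Section 3 treats the first question (Theorem 1). Sections 4 and 5 treat the second for global minimizers, with bounds polynomial in the dimension (Theorems 4 and 5). Section 6 gives examples showing sharpness.

The geometry of optimal hyperplanes is described in [7, 9, 13], and qualitative genericity for semialgebraic programs is treated in [3]. General tube estimates [1] can be applied directly to the equations in [13], but the resulting constant is exponential in $n$.

Our random model is that of smoothed analysis [12]. Polynomial bounds are known for condition numbers of linear programs [4], and for gaps and stability radii of binary programs [2, 5]. Problem (P) is neither convex nor binary. Moreover, for $m\ge2n$ the worst square submatrix of a Gaussian matrix is typically exponentially ill-conditioned [10], so one cannot control all bases at once.

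Section 4 borrows several ideas: shifting optimality regions (see [5]), recovering a solution from part of the data [8], balancing a net against a small-ball probability [11], and choosing submatrices of maximal volume [6].

## 2. Optimality Conditions

A *pattern* is a vector $s\in\{0,\pm1\}^m$ with exactly $n+1$ non-zero entries, among which both signs occur. Put $B^\pm=\{j\mid s_j=\pm1\}$, $B=B^+\cup B^-$ and $\Delta_s(Y)=\det A_B$. Where $\Delta_s\ne0$, define $z_s=(c_s,\alpha_s)$ and $\lambda_s\in\mathbb R^m$ by
$$A_Bz_s=s_B,\qquad A^T\lambda_s=(c_s,0),\qquad \operatorname{supp}\lambda_s\subset B.$$
Differentiation of the first equation gives
$$\nabla_Y\|c_s\|^2=-2\lambda_sc_s^T.\tag{1}$$
Every vertex equals $z_s$ for some pattern $s$, because $n+1$ independent active constraints of equal sign would force $c=0$. In particular both signs are active at a vertex, so $c$ determines $\alpha$.

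We call $s$ *optimal for $Y$ with normal $\nu$* if the following hold:

- $\nu$ solves (CHOP), with value $r$;
- $\nu^Ty^j$ is maximal for all $j\in B^+$ and minimal for all $j\in B^-$;
- $x^+-x^-=2r\nu$ for some $x^\pm\in\operatorname{conv}\{y^j\mid j\in B^\pm\}$.

The next lemma is a form of the known optimality condition [9, 13].

**LEMMA 1.** *Under (C1), every global minimizer of (P) is a vertex $z_s$ with $s$ optimal for $Y$.*

*Proof.* A global minimizer $z=(c,\alpha)$ satisfies $F_Y(c)=1$. By the Cauchy–Schwarz inequality it is the only maximizer of $z'\mapsto(c,0)^Tz'$ on $Z_P$. An optimal basis of this linear program gives $z=z_s$ and $(c,0)^T=\sum_{j\in B}\mu_js_ja^j$ with $\mu_j\ge0$. Multiplication by $z$ yields $\sum\mu_j=\|c\|^2$, and the last coordinate shows that $B^+$ and $B^-$ each carry half of this sum. Take $r=1/\|c\|$, $\nu=rc$ and $x^\pm=2r^2\sum_{B^\pm}\mu_jy^j$. □

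## 3. A General Position Analysis in Every Codimension

For an integer $k\ge0$, let $\Sigma_k$ be the set of all $Y$ satisfying (C1) for which

(a) some vertex has more than $n+1+k$ active points, or

(b) more than $e^{27\sqrt k}$ vertices have the same value.

Let $\Sigma_k^*\subset\Sigma_k$ be defined in the same way, with global minimizers in place of vertices.

**THEOREM 1.** *For all $n,m,k$, the set $\Sigma_k$ is contained in a finite union of smooth semialgebraic manifolds of codimension $k+1$. If $\tau\mapsto Y(\tau)$, $\tau\in\mathbb R^k$, is locally Lipschitz, then for almost every $E\in\mathbb R^{m\times n}$ the whole family $Y(\tau)+E$ avoids $\Sigma_k$.*

Since (C1) fails only where all $\Delta_s$ vanish, the case $k=0$ is Theorem 3 of [13]. Counting equations suggests the bound $k+1$ in (b), but Example 1 refutes this: ties between vertices need not be independent. The following lemma limits their dependence.

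**LEMMA 2.** *Let $z_i=z_{s^i}=(c_i,\alpha_i)$, $i\in I$, be different vertices with the same value, and put $\lambda_i=\lambda_{s^i}$. If the matrices $\lambda_ic_i^T$ span a space of dimension at most $k+1$, then $|I|\le e^{27\sqrt k}$.*

*Proof.* All $c_i$ and $\lambda_i$ are non-zero. If $k=0$, the $c_i$ are parallel and of equal length, so $|I|\le1$. Assume $k\ge1$ and $I\neq\emptyset$.

Put $w_i=(c_i,\alpha_i,1)$. For $T\subset I$, let $\rho(T)$, $\omega(T)$ and $R(T)$ be the ranks of the families $(\lambda_i)$, $(w_i)$ and $(\lambda_iw_i^T)$, $i\in T$. Independent vectors $\lambda_i$ give independent matrices $\lambda_ic_i^T$. Hence $\rho(I)\le k+1$ and
$$R(I)\le k+1+2\rho(I)\le6k.$$
Since $c_i=Y^T\lambda_i$, we also have $\omega(T)\le\rho(T)+2\le3\rho(T)$ for $T\ne\emptyset$.

*Step 1: a covering.* Let $S\subset I$ contain two indices $i\neq i'$. Then
$$\lambda_i^TA(z_i-z_{i'})=\|c_i\|^2-c_i^Tc_{i'}>0 .$$
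So there is a $j$ with $(\lambda_i)_j\ne0$ and $a^jz_{i'}\ne a^jz_i\in\{\pm1\}$. The sets
$$K_0=\{l\in S\mid(\lambda_l)_j=0\},\qquad K_\pm=\{l\in S\mid a^jz_l=\pm1\}$$
cover $S$, and each misses $i$ or $i'$. The set $K_0$ is cut out by a linear form in $\lambda_l$, and $K_\pm$ by a linear form in $w_l$. Hence $\rho(K_0)<\rho(S)$ and $\omega(K_\pm)<\omega(S)$. Applying these forms to one factor of $\lambda_lw_l^T$ gives, by the rank–nullity theorem,
$$R(S)-R(K_0)\ge\omega(S\setminus K_0),\qquad R(S)-R(K_\pm)\ge\rho(S\setminus K_\pm).\tag{2}$$
Extending a basis of $\operatorname{span}\{\lambda_l\mid l\in T\}$ by further vectors $\lambda_l$ shows that
$$R(S)-R(T)\ge\rho(S)-\rho(T)\qquad(T\subset S).\tag{3}$$

*Step 2: a first count.* Write $\rho=\rho(T)$ and $\omega=\omega(T)$. Step 1, Pascal's rule and induction on $\rho+\omega$ give $|T|\le2^\omega\binom{\rho+\omega}{\omega}$. The binomial coefficient is at most $2^{\rho+\omega}$. It also equals $\sum_i\binom\rho i\binom\omega i$, which is at most $e^{2\sqrt{\rho\omega}}$. Using $\omega\le3\rho$, we obtain for $T\ne\emptyset$
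$$\ln|T|\le5\rho(T),\qquad \ln|T|\le4\sqrt{\rho(T)\omega(T)}.\tag{4}$$

*Step 3: an extremal subset.* Put $\beta=R(I)^{-1/2}\le1$ and choose $S\subset I$ maximizing $|S|e^{-\beta R(S)}$. Then
$$|T|/|S|\le e^{-\beta(R(S)-R(T))}\qquad(T\subset S).\tag{5}$$
With $b=\beta\ln|S|$, maximality also gives $\ln|I|\le(b+1)\sqrt{R(I)}$. As $11\sqrt6<27$, it suffices to prove $b<10$.

Suppose $b\ge10$. Then $|S|\ge2$, and $x:=\beta\rho(S)\ge2$ by (4). Take the covering of Step 1. For $e\in\{0,+,-\}$ put $\pi_e=|K_e|/|S|$ and $T_e=S\setminus K_e\ne\emptyset$. By (2) and (5),
$$\pi_0\le e^{-\beta\omega(T_0)},\qquad \pi_\pm\le e^{-\beta\rho(T_\pm)}.\tag{6}$$
In particular $1-\pi_e\ge\beta/2$, so that $\beta\ln|T_e|\ge b-\beta\ln(2/\beta)\ge9$. Now (4) gives $\beta\rho(T_\pm)\ge9/5$ and $\beta\omega(T_0)\ge81/(16x)$. Thus
$$\pi_\pm<\tfrac12,\qquad \pi_0\le e^{-5/x}\le \frac{x}{x+5}.$$
By (3) and (5), $1-\pi_\pm\le e^{-x+\beta\rho(T_\pm)}$. Multiplying by (6) gives $\pi_\pm(1-\pi_\pm)\le e^{-x}$, hence $\pi_\pm\le2e^{-x}$. Since $\pi_0+\pi_++\pi_-\ge1$, we arrive at $5e^x\le4(x+5)$. This is false for $x\ge2$. □

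For a polynomial map $f$ with values in $\mathbb R^l$, let $\operatorname{Reg}(f)$ be the set of zeros at which $Df$ has rank $l$. It is a smooth semialgebraic manifold of codimension $l$, possibly empty. We use two kinds of maps, each with $k+1$ components of degree at most $4n$:
$$f_i=\Delta_s\cdot(a^{j_i}z_s-\epsilon_i),\tag{7}$$
$$f_i=\Delta_{s^0}^2\Delta_{s^i}^2\cdot\big(\|c_{s^i}\|^2-\|c_{s^0}\|^2\big),\tag{8}$$
for $i=1,\dots,k+1$. In (7), the $j_i$ are different indices outside $B$ and $\epsilon_i=\pm1$. These maps are polynomial by Cramer's rule.

**LEMMA 3.** *Every $Y\in\Sigma_k$ lies in $\operatorname{Reg}(f)$ for a map (7) or (8). If $Y\in\Sigma_k^*$, the patterns in $f$ can be chosen optimal for $Y$.*

*Proof.* Represent each vertex concerned by a pattern, using Lemma 1 for global minimizers. In case (a), choose $k+1$ active indices outside $B$ with their signs. The derivative of $f_i$ in (7) with respect to $y^{j_l}$ is $\Delta_sc_s\ne0$ for $l=i$, and zero otherwise. In case (b), Lemma 2 provides $k+2$ vertices of equal value with independent matrices $\lambda_ic_i^T$. By (1), the gradients of (8) are non-zero multiples of the independent matrices $\lambda_ic_i^T-\lambda_0c_0^T$. □

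*Proof of Theorem 1.* There are finitely many maps (7) and (8), so Lemma 3 gives the first assertion. The exceptional $E$ lie in the images of the manifolds $\operatorname{Reg}(f)\times\mathbb R^k$ under the locally Lipschitz map $(Y',\tau)\mapsto Y'-Y(\tau)$. These manifolds have dimension $mn-1$, so the images are null sets. □

## 4. The Number of Competing Patterns

In Sections 4 and 5, probabilities and expectations refer to the model
$$Y=\bar Y+\sigma G,\qquad \|\bar y^j\|\le1\ \text{ for all } j,\qquad 0<\sigma\le1.\tag{9}$$
Here $\bar Y$ is arbitrary and $G$ has independent standard normal entries. We put $L=100m/\sigma$.

Let $N(Y,\delta)$ be the number of patterns that are optimal for at least one $Y^*$ with $\|Y^*-Y\|<\delta$. We call such a $Y^*$ a *witness*.

**THEOREM 2.** *For every integer $l\ge1$ there is a constant $C$, depending only on $l$, such that in the model (9)*
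$$\mathbb E\,N(Y,L^{-C})^l\le L^{C}.$$

The proof deforms the data slightly, so that a given optimal pattern can be read off from a projection of the points. The cost of specifying the projection is then offset by the randomness that the projection discards.

Let $V_s$ be the space of vectors supported on $B$ whose entries sum to zero over $B^+$ and over $B^-$. It has dimension $n-1$. Let $\Pi_s$ be the orthogonal projection onto $V_s$. For $j\in B^\pm$, row $j$ of $\Pi_sY$ is $y^j$ minus the centroid of its group. If $s$ is optimal with normal $\nu$, then $\Pi_sY\nu=0$.

Fix $0<\theta\le L^{-10}$ and $0\le d\le n-1$. A *label* consists of a set $W$ of $d+1$ coordinates and a unit vector $p$ in the coordinate subspace $\mathbb R^W$. Given a label, put $U=\mathbb Rp\oplus\mathbb R^{W^c}$, with orthogonal projection $P_U$.

Let $\mathcal E_s$ be the set of $Y$ with $\|Y\|\le L$ for which $s$ is optimal with a normal $\nu$ such that
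$$\nu\in U,\qquad p^T\nu\ge1/n,\qquad \|\Pi_sYx\|\ge\frac\theta m\|x\|\quad(x\in\mathbb R^{W^c}).\tag{10}$$
Let $Y,Y'\in\mathcal E_s$ have such normals $\nu,\nu'$, and put $\hat\nu=\nu/p^T\nu$ and $\hat\nu'=\nu'/p^T\nu'$. These vectors have norms in $[1,n]$, their difference lies in $\mathbb R^{W^c}$, and $\Pi_sY(\hat\nu-\hat\nu')=\Pi_s(Y'-Y)\hat\nu'$. Therefore
$$\|\nu-\nu'\|\le\|\hat\nu-\hat\nu'\|\le\frac{nm}{\theta}\|Y-Y'\|.\tag{11}$$
In particular, $\nu$ is a function of $Y\in\mathcal E_s$. With $t=\theta^2$ and $\eta=\theta^{11}$, define on $\mathcal E_s$
$$\Phi_s(Y)=Y-tY\nu\nu^T+t\,\Pi_sY+\eta\,s\nu^T.$$
Finally, let $\mathcal D_s$ be the open set of all $Y'$ with $\|(Y'-\Phi_s(Y))P_U\|<\theta^{18}$ for some $Y\in\mathcal E_s$. Membership in $\mathcal D_s$ depends only on $Y'P_U$.

**LEMMA 4.** *For a fixed label, each $Y'$ belongs to at most two of the sets $\mathcal D_s$.*

*Proof.* Let $Y\in\mathcal E_s$ have optimal value $r$, so $r\le L$. Put $r_1=(1-t)r$ and
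$$Y_1=Y(I-t\nu\nu^T),\qquad Y_2=Y_1+t\Pi_sY_1,\qquad Y_3=Y_2+\eta s\nu^T=\Phi_s(Y).$$
Then $Y_3\nu=(1-t)Y\nu+\eta s$, and so $F_{Y_3}(\nu)=r_1+\eta$. Write a unit vector $u\in U$, after a change of sign, as $u=a\nu+w$ with $a\ge0$ and $w\perp\nu$. We claim that
$$F_{Y_3}(u)\ge F_{Y_3}(\nu)+\theta^6\|w\|.\tag{12}$$

The step from $Y_1$ to $Y_2$ dilates each of the two groups about its centroid, so it enlarges the convex hull. Global optimality of $\nu$ and concavity of the square root give
$$F_{Y_2}(u)\ge F_{Y_1}(u)\ge r\sqrt{(1-t)^2a^2+\|w\|^2}\ge r_1+tr\|w\|^2.\tag{13}$$

Next let $v=\Pi_sY_1u=\Pi_sYw$. Subtracting a multiple of $\nu$ from $w$ produces an $x\in\mathbb R^{W^c}$ with $\|x\|\ge\|w\|$. Hence $\|v\|\ge\theta\|w\|/m$ by (10). Since $v$ sums to zero on each group,
$$\max_{B^+}v-\min_{B^-}v\ge\|v\|_1/(2n).$$
On each group, $Y_1u$ and $v$ differ by a constant, so their extrema occur at the same indices. The points $x^\pm$ show that $\max_{B^+}Y_1u-\min_{B^-}Y_1u\ge2r_1a$. Using only the indices in $B$, we thus obtain
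$$F_{Y_2}(u)\ge r_1a+\gamma\|w\|,\qquad F_{Y_3}(u)\ge(r_1+\eta)a+\gamma\|w\|,\tag{14}$$
where $\gamma=t\theta/(4nm)\ge\theta^3/L^2$.

Add $t$ times the first inequality of (14) to (13), and use $a\ge1-\|w\|^2$. The quadratic terms have a non-negative sum, and hence
$$F_{Y_2}(u)\ge r_1+\frac{t\gamma}{1+t}\|w\|\ge r_1+3\theta^6\|w\|.$$
If $\|w\|\ge\theta^5$, then (12) follows from $F_{Y_3}(u)\ge F_{Y_2}(u)-\eta$. If $\|w\|<\theta^5$, it follows from the second inequality of (14), because $\gamma-2L\theta^5\ge\theta^6$.

Now let $\|(Y'-Y_3)P_U\|<\theta^{18}$, and let $u$ be any minimizer of $F_{Y'}$ on the unit sphere of $U$. By (12), $\|w\|\le2\theta^{12}$. So, up to sign, $\|u-\nu\|\le4\theta^{12}$ and
$$\|Y'u-Y_3\nu\|_\infty\le\theta^{18}+8L\theta^{12}<\eta/4.$$
The entries of $Y_3\nu$ on $B^+$ are equal and exceed all others by at least $\eta$. Hence $B^+$ consists exactly of the indices where $Y'u$ is within $\eta/2$ of its maximum. The same holds for $B^-$ and the minimum. Thus $Y'$ determines $s$ up to sign. □

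**LEMMA 5.** *The map $\Phi_s$ extends to $\mathcal O_s=\{Y\mid\operatorname{dist}(Y,\mathcal E_s)<2L\theta^{19}\}$ in such a way that $\|\Phi_s(Y)-Y\|\le4L\theta^2$ and, for every Borel function $h\ge0$,*
$$\mathbb E\big[1_{\mathcal O_s}(Y)\,h(\Phi_s(Y))\big]\le2\,\mathbb E\big[1_{\mathcal D_s}(Y)\,h(Y)\big].$$

*Proof.* On $\mathcal E_s$, the map $\Phi_s-\mathrm{id}$ is bounded by $3L\theta^2$. By (11), its Lipschitz constant is at most
$$2t+(2tL+\eta\sqrt m)\,nm/\theta\le L^3\theta.$$
Kirszbraun's theorem extends it to $\mathbb R^{m\times n}$ with the same Lipschitz constant. The displacement bound and the inclusion $\Phi_s(\mathcal O_s)\subset\mathcal D_s$ follow.

The extended $\Phi_s$ is bi-Lipschitz, with Jacobian at least $(1-L^3\theta)^{mn}\ge0.9$ almost everywhere. On $\mathcal O_s$ we have $\|Y-\bar Y\|\le2L$, so the density $g$ of (9) satisfies
$$g(Y)\le e^{10L^4\theta^2}g(\Phi_s(Y))\le1.1\,g(\Phi_s(Y)).$$
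A change of variables completes the proof. □

We say that $s$ has *$\theta$-defect $d$* at $Y^*$ if exactly $d+1$ of the $n$ singular values of $\Pi_sY^*$ are at most $\theta$. Let $N_{\theta,d}(Y,\delta)$ count the patterns having a witness $Y^*$ with $\|Y^*\|\le L$ and $\theta$-defect $d$. Like $N$, this is a sum of indicator functions of open sets.

**LEMMA 6.** *Let $\varphi,\tilde\varphi\ge0$ be Borel functions with $\varphi(Y)\le\tilde\varphi(Y')$ whenever $\|Y-Y'\|\le\theta$. Then*
$$\mathbb E\big[N_{\theta,d}(Y,\theta^{19})\,\varphi(Y)\big]\le4\theta^{-20(d+1)}\,\mathbb E\,\tilde\varphi(Y),\tag{15}$$
$$\mathbb E\,N_{\theta,d}(Y,\theta^{19})\le4\theta^{-20(d+1)}(L\theta)^{d^2}.\tag{16}$$

*Proof.* For each $W$, let $p$ range over a $\theta^{19}$-net of the unit sphere of $\mathbb R^W$ with at most $(3\theta^{-19})^{d+1}$ elements. This gives at most $\theta^{-20(d+1)}$ labels. For each label, let $\mathcal F_s$ be the set of $Y'$ with
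$$\operatorname{dist}\big(\Pi_sY'x,\ \Pi_sY'\mathbb R^{W^c}\big)\le2n\theta\|x\|\qquad(x\in\mathbb R^W).$$

Suppose $s$ is counted at $Y$, with witness $Y^*$ and normal $\nu^*$. We show that some label satisfies $Y\in\mathcal O_s$ and $\Phi_s(Y)\in\mathcal F_s$.

Let $K$ be spanned by the right singular vectors of $\Pi_sY^*$ with singular values at most $\theta$. Then $\nu^*\in K$. In a basis matrix of $K$, choose $d+1$ rows $W$ whose determinant has maximal modulus. By Cramer's rule, $K$ has a basis matrix that is the identity on $W$ and has all entries in $[-1,1]$. Thus
$$\|\xi\|\le n\|\xi_W\|\qquad(\xi\in K).$$
In particular $\|\nu^*_W\|\ge1/n$. If $x\in\mathbb R^{W^c}$ has orthogonal projection $\xi$ onto $K$, then $\|\xi_W\|\le\|x-\xi\|$. Consequently
$$\|x\|\le(n+1)\|x-\xi\|\le\frac m\theta\|\Pi_sY^*x\|.$$

Choose an orthogonal map $O$ that fixes $\mathbb R^{W^c}$, takes $\nu_W^*/\|\nu_W^*\|$ to a net point $p$, and is within $\theta^{19}$ of the identity in operator norm. For the label $(W,p)$ we have $Y^*O^T\in\mathcal E_s$, and hence $Y\in\mathcal O_s$.

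The matrix $Y'=\Phi_s(Y)$ is within $\theta$ of both $Y$ and $Y^*$. Given $x\in\mathbb R^W$, take $\xi\in K$ with $\xi_W=x$. Then $\|\Pi_sY'\xi\|\le2\theta\|\xi\|\le2n\theta\|x\|$, so $Y'\in\mathcal F_s$.

By Lemma 5, the left side of (15) is therefore at most
$$2\sum_{\text{labels}}\sum_s\mathbb E\big[1_{\mathcal D_s}1_{\mathcal F_s}\tilde\varphi\big].$$
Dropping $1_{\mathcal F_s}$ and using Lemma 4 gives (15).

For (16), take $\varphi=\tilde\varphi=1$ and condition on $YP_U$. This fixes both $1_{\mathcal D_s}$ and the space $\Pi_sY\mathbb R^{W^c}$, whose dimension is at most $n-1-d$. Choose orthonormal $v_1,\dots,v_d\in V_s$ orthogonal to that space, and an orthonormal basis $x_1,\dots,x_d$ of $U^\perp\subset\mathbb R^W$. Conditionally, the $d^2$ numbers $v_i^TYx_j$ are independent normal variables of variance $\sigma^2$. On $\mathcal F_s$ they all have modulus at most $2n\theta$. So the conditional probability of $\mathcal F_s$ is at most $(2n\theta/\sigma)^{d^2}\le(L\theta)^{d^2}$. Lemma 4 now gives (16). □

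*Proof of Theorem 2.* Put $\theta_1=L^{-10}$, $\theta_{i+1}=\theta_i^{20}$ and $\delta_i=\theta_i^{19}$. We bound the $l$-th moment of $N(Y,\delta_l)$.

We always have $N\le3^m$, and
$$\mathbb P(\|Y\|>L-1)\le\mathbb P(\|G\|>50m)\le2^{mn/2}e^{-625m^2}\le e^{-m^2}.$$
This event therefore contributes at most a constant depending on $l$.

If $\|Y\|\le L-1$, fix a witness for each counted pattern. Its norm is at most $L$. At least a fraction $1/l$ of all $l$-tuples of counted patterns begin with an entry whose $\theta_1$-defect is largest in the tuple. Lowering $\theta$ cannot increase a defect. Hence
$$N(Y,\delta_l)^l\le l\sum_{d_1}\ \sum_{d_2,\dots,d_l\le d_1}\ \prod_{i=1}^lN_{\theta_i,d_i}(Y,\delta_l).$$
Take expectations and remove the factors $j=l,l-1,\dots,2$ in turn. To do so, apply (15) with $\theta=\theta_j$ and
$$\varphi=\prod_{i<j}N_{\theta_i,d_i}(\cdot,\delta_j),\qquad\tilde\varphi=\prod_{i<j}N_{\theta_i,d_i}(\cdot,\delta_{j-1}).$$
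This is allowed because $\delta_j+\theta_j\le\delta_{j-1}$. Apply (16) to the remaining factor.

Define $a$ by $L^a=\prod_{i\le l}\theta_i^{-20}$, so that $a$ depends only on $l$. The resulting bound is
$$l\,(4n)^l\max_{d\ge0}L^{a(d+1)-9d^2}\le l\,(4n)^lL^{a+a^2/36}.\qquad\square$$

## 5. Distance to Degeneracy and Stability Aspects

We need the following tube estimate of Basu and Lerario [1, Theorem 1.1].

**THEOREM 3.** *Let $Z\subset\mathbb R^M$ be the common zero set of finitely many polynomials of degree at most $D$, with $\dim Z\le M-l$. If $X$ is uniformly distributed in a ball of radius $\delta$, then for all $\varepsilon>0$*
$$\mathbb P(\operatorname{dist}(X,Z)\le\varepsilon)\le4\Big(\frac{4MD\varepsilon}\delta\Big)^l\Big(1+\frac{(4D+1)\varepsilon}\delta\Big)^{M-l}.$$

Distinguishing whether or not $5MD\varepsilon\le\delta$, we get for all $\varepsilon>0$
$$\mathbb P(\operatorname{dist}(X,Z)<\varepsilon)\le11\,(5MD\varepsilon/\delta)^l.\tag{17}$$

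This bound also holds for $Z=\operatorname{Reg}(f)$ when $f$ has $l$ components of degree at most $D$. Indeed, Sard's theorem gives regular values $\tau_i\to0$ of $f$, and (17) applies to each $f^{-1}(\tau_i)$. By the implicit function theorem, a point at distance less than $\varepsilon$ from $\operatorname{Reg}(f)$ is at distance less than $\varepsilon$ from $f^{-1}(\tau_i)$ for all large $i$. Fatou's lemma proves the claim.

**THEOREM 4.** *For every $k\ge0$ there is a constant $C_k$, independent of $n,m,\bar Y,\sigma$, such that in the model (9)*
$$\mathbb P\big(\operatorname{dist}(Y,\Sigma_k^*)<\varepsilon\big)\le(m/\sigma)^{C_k}\,\varepsilon^{k+1}\qquad\text{for all }\varepsilon>0.$$

*Proof.* Take $C\ge1$ from Theorem 2 with $l=k+2$, and put $\delta=L^{-C}/2$. Since $m/\sigma\ge3$, any fixed power of $L$ is bounded by a fixed power of $m/\sigma$. So we may assume $\varepsilon\le\delta$.

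Given $Y$, let $X$ be uniformly distributed in the ball of radius $\delta$ about $Y$. By Jensen's inequality, the density of $X$ is at least $e^{-\delta^2/2\sigma^2}g\ge g/2$. It thus suffices to prove the estimate for $X$.

Condition on $Y$ and write $N=N(Y,2\delta)$. If $\|X-Y^*\|<\varepsilon$ with $Y^*\in\Sigma_k^*$, then $\|Y-Y^*\|<2\delta$. Hence every pattern optimal for $Y^*$ is counted in $N$. By Lemma 3, $Y^*\in\operatorname{Reg}(f)$ for some $f$ in a list that depends only on $Y$ and contains at most $(2m)^{k+1}N+N^{k+2}$ maps. By (17), the conditional probability is at most
$$22\,(2m)^{k+1}N^{k+2}\,(20mn^2\varepsilon/\delta)^{k+1}.$$
Take expectations and apply Theorem 2. □

Let $\Sigma$ be the union of $\Sigma_0^*$ and the set where (C1) fails, and put
$$\varrho(Y)=\operatorname{dist}(Y,\Sigma)/\sqrt m .$$
For the global minimizer, the next result makes both the strong uniqueness and the strong stability of [13, Theorems 1 and 4] quantitative.

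**THEOREM 5.** *There is an absolute constant $C$ such that, in the model (9), $\mathbb P(\varrho(Y)<\varepsilon)\le(m/\sigma)^C\varepsilon$ for all $\varepsilon>0$. If $\varrho=\varrho(Y)>0$, and $z_s$ is the global minimizer with unit normal $\nu$, then:*

*i. If $Y'$ arises by moving each point by less than $\varrho$, then $z_s(Y')$ is its unique global minimizer and has exactly $n+1$ active points.*

*ii. Every unit vector $u$ satisfies $F_Y(u)\ge F_Y(\nu)+\varrho\,\sin\angle(u,\nu)$.*

*Proof.* The probability bound follows from Theorem 4 with $k=0$. The set where (C1) fails lies in one hypersurface $\{\Delta_s=0\}$, and is handled by (17) and the same comparison with $X$.

For i, consider any instance outside $\Sigma$. By compactness, the optimal normals of nearby instances are close to its own, up to sign. Their active constraints are therefore among its $n+1$ active constraints, with the same signs. By Lemma 1 all of these are active, and they determine the minimizer. So $\pm s$ is locally constant outside $\Sigma$, and hence constant on the open ball of radius $\sqrt m\varrho$ about $Y$.

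For ii, put $r=F_Y(\nu)$ and write $u=a\nu+bw$ with $b>0$ and $w\perp\nu$ a unit vector. Suppose $F_Y(u)<r+\varrho b$. Truncate the entries of $Yu$ to the interval of half-length $r$ about their midrange. The result has the form $Yu+bv$ with $\|v\|_\infty<\varrho$.

For $Y'=Y+vw^T$ we have $Y'\nu=Y\nu$, and thus $z_s(Y')=z_s(Y)$. By i, the only optimal normals of $Y'$ are $\pm\nu$. This contradicts $F_{Y'}(u)\le r=F_{Y'}(\nu)$. □

## 6. Examples

A non-empty smooth manifold of codimension $l$ has an $\varepsilon$-neighbourhood of probability at least $\mathrm{const}\cdot\varepsilon^l$ as $\varepsilon\to0$. The following examples therefore apply to both Theorem 1 and Theorem 4.

**EXAMPLE 1.** Let $0\le h\le n-1$ and $t=1/(2n)$. Take the simplex with vertices
$$y^i=e_i\ \ (i\le h),\qquad y^i=e_i+te_n\ \ (h<i<n),\qquad y^n=te_n,\qquad y^{n+1}=-te_n,$$
and place any further points in its interior. Then $Z_P$ is a parallelotope. Its corner with signs $s\in\{\pm1\}^{n+1}$ has
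$$c_i=s_i-\tfrac12(s_n+s_{n+1})\ \ (i\le h),\qquad c_i=s_i-s_n\ \ (h<i<n),\qquad c_n=\frac{s_n-s_{n+1}}{2t}.$$
Up to sign, $\|c\|$ is maximal exactly when $s_n=1$, $s_{n+1}=-1$ and $s_i=-1$ for $h<i<n$. The signs $s_1,\dots,s_h$ are free.

For nearby instances, these $2^h$ vertices have $c=u_0+\sum_{i=1}^h s_iu_i$, with $u_0,\dots,u_h$ depending smoothly on $Y$. All other vertices remain worse. The $2^h$ vertices tie whenever the $u_i$ are pairwise orthogonal, as they are at the given instance. These $h(h+1)/2$ equations are regular, because the $u_i$ are independent and the substitution $Y\mapsto YM$ replaces $u_i$ by $M^{-1}u_i$.

Thus there are $2^h$ global minimizers along a manifold of codimension $h(h+1)/2$. For $h=3$ this gives eight minimizers in codimension six. For $k\ge1$ and $n\ge\sqrt{2k}$, the bound $e^{27\sqrt k}$ cannot be replaced by anything below $2^{\lfloor\sqrt{2k}\rfloor-1}$. The case $h=1$ shows that the linear order in $\varepsilon$ in Theorem 5 is exact for all $n$ and $m$.

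**EXAMPLE 2.** Let $m\ge n+k+2$. Take any simplex near that of Example 1 with $h=0$. Place $k+1$ further points on one boundary hyperplane of its optimal slab, and the remaining points inside the slab. Adding points cannot decrease $F_Y$, so the slab stays optimal. These instances form a manifold of codimension $k+1$ in $\Sigma_k^*$. For such $m$, both the codimension in Theorem 1 and the power of $\varepsilon$ in Theorem 4 are therefore optimal.

**REMARK 1.** The quantitative results concern global minimizers only. A polynomial separation of all vertex values is impossible: a simplex has $2^n-1$ vertices in our sense, and two of their half-widths $1/\|c\|$ differ by at most $\|Y\|/(2^n-2)$. The constant $27$ has not been optimized, and the exponents $C_k$ given by the proof are very large. We do not determine their best values.

## References

1. S. Basu and A. Lerario, Hausdorff approximations and volume of tubes of singular algebraic sets, *Mathematische Annalen* 387, 79–109, 2023 (arXiv:2104.05053).
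2. R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM Journal on Computing* 35, 855–881, 2006.
3. D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM Journal on Optimization* 26, 513–534, 2016.
4. J. Dunagan, D. A. Spielman and S.-H. Teng, Smoothed analysis of condition numbers and complexity implications for linear programming, *Mathematical Programming* 126, 315–350, 2011.
5. M. P. Friedlander, Smoothed analysis of stability radii over 0/1 polytopes, arXiv:2611.01584, 2026.
6. S. A. Goreinov, E. E. Tyrtyshnikov and N. L. Zamarashkin, A theory of pseudoskeleton approximations, *Linear Algebra and its Applications* 261, 1–21, 1997.
7. P. Gritzmann and V. Klee, Inner and outer $j$-radii of convex bodies in finite-dimensional normed spaces, *Discrete & Computational Geometry* 7, 255–280, 1992.
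8. A. Moitra and R. O'Donnell, Pareto optimal solutions for smoothed analysts, *SIAM Journal on Computing* 41, 1266–1284, 2012.
9. F. Plastria and E. Carrizosa, Minmax-distance approximation and separation problems: geometrical properties, *Mathematical Programming* 132, 153–177, 2012.
10. L. Rademacher and C. Shu, The smoothed complexity of Frank-Wolfe methods via conditioning of random matrices and polytopes, arXiv:2009.12685, 2020.
11. M. Rudelson and R. Vershynin, Smallest singular value of a random rectangular matrix, *Communications on Pure and Applied Mathematics* 62, 1707–1739, 2009.
12. D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *Journal of the ACM* 51, 385–463, 2004.
13. G. Still and M. Streng, The Chebyshev hyperplane optimization problem, *Journal of Global Optimization* 11, 361–376, 1997.
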